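# On the complexity of testing properties of the optimal solution set in interval linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal solution set of an interval linear program is known to be connected, closed and polyhedral when the coefficient matrix is fixed. We determine how hard it is to recognize these properties, and convexity, when the matrix is uncertain. We prove that testing connectedness is PSPACE-complete for each of the three usual forms of a program, even if only three coefficients are uncertain. For programs with equations and non-negative variables, we prove that testing closedness, convexity and polyhedrality are each complete for the class of universal-existential sentences over the reals that are linear in the existential variables. These three problems are therefore hard both for the second level of the polynomial hierarchy and for the universal theory of the reals. This holds even if only the matrix is uncertain and the feasible set is bounded.

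**Keywords** Interval linear programming · Optimal solution set · Topological properties · Computational complexity

## 1 Introduction

The coefficients of a linear program often come from measurements or estimates and are known only up to some tolerance. Interval linear programming models this situation by letting each coefficient vary independently between two bounds. One of its central objects is the set of all points that are optimal for at least one choice of the coefficients (see [15] for a survey).

Garajová and Hladík [10] studied the shape of this set, since connectedness, closedness, convexity and polyhedrality can all be exploited by algorithms. They proved that the set is connected, closed and polyhedral if the coefficient matrix is fixed. For an interval matrix they gave sufficient conditions: a bounded dual optimal set implies closedness, and basis stability implies connectedness. They proposed strengthening the results on closedness and polyhedrality as a direction for further work. It is natural to ask whether these sufficient conditions can be improved to usable characterizations.

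The lower bounds that we know for questions about the optimal set all lie at the first level of the polynomial hierarchy. Testing its boundedness is co-NP-hard for inequality-constrained programs with free variables [10]. It is NP-hard to test whether the set is non-empty [11] or contains a given point [18]. Related complexity questions have been studied for programs with parametric matrices [4] and for bilevel programs with a single upper-level variable [21]. We are not aware of an earlier classification of any of the four properties above.

In this paper, we classify all four. Connectedness is PSPACE-complete, and three uncertain entries in one column of the matrix suffice for hardness (Theorem 1). Thus a property that always holds for a fixed matrix becomes as hard as quantified Boolean formulas once three numbers may vary. For equation-constrained programs with non-negative variables, closedness, convexity and polyhedrality are complete for a class that contains both $\Pi_2^p$ and the universal theory of the reals (Theorem 3). Hence no characterization of any of the four properties for such programs can be tested in NP or in co-NP, unless the polynomial hierarchy collapses.

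The proofs use several known ideas. Connectivity is PSPACE-hard for semialgebraic sets [19] and for solution spaces of Boolean formulas [13] when the dimension is unbounded, and related path-following problems are PSPACE-complete in the plane [12]. Our planar construction adapts the simulation of formulas by series-parallel networks (cf. [1]). We combine it with the extraction of binary digits by piecewise linear circuits [8] and with the representation of such circuits by two linear programs (cf. [14]). The upper bounds use a variant of the fibred join [3] and the replacement of infinitesimals by doubly exponentially small numbers [6, 20].

Section 2 fixes the notation and states the results that we import. Section 3 deals with connectedness, and Sect. 4 with the other three properties. Section 5 lists the questions that remain open.

## 2 Interval linear programming

An *interval matrix* is a set $\mathbf A=[\underline A,\overline A]=\{A:\underline A\le A\le\overline A\}$. Its center is $A_c=\frac12(\overline A+\underline A)$ and its radius is $A_\Delta=\frac12(\overline A-\underline A)$. Interval vectors are defined in the same way. An entry is *uncertain* if its radius is positive. We write $e$ for the all-ones vector, $e_i$ for a unit vector and $\|\cdot\|$ for the maximum norm.

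An *interval linear program* (ILP) with an $m\times n$ matrix is a family of linear programs of one of the forms

$$\text{minimize } \mathbf c^Tx \quad\text{subject to } \mathbf Ax=\mathbf b,\ x\ge0, \tag{1}$$

$$\text{minimize } \mathbf c^Tx \quad\text{subject to } \mathbf Ax\le\mathbf b, \tag{2a}$$

$$\text{minimize } \mathbf c^Tx \quad\text{subject to } \mathbf Ax\le\mathbf b,\ x\ge 0. \tag{2b}$$

A choice of $A\in\mathbf A$, $b\in\mathbf b$, $c\in\mathbf c$ is a *scenario*. The *feasible set* and the *optimal set* $\mathcal S$ consist of the points that are feasible, respectively optimal, for at least one scenario. In form (1), a point $x$ is optimal for $(A,b,c)$ if and only if some $y$ satisfies

$$Ax=b,\quad x\ge0,\quad A^Ty\le c,\quad x^T(c-A^Ty)=0. \tag{3}$$

In particular, $\mathcal S$ is semialgebraic. By the Oettli–Prager theorem [16], the feasible set of (1) is described by

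$$\underline Ax\le\overline b,\quad \overline Ax\ge\underline b,\quad x\ge0. \tag{4}$$

A set is *polyhedral* if it is a finite union of closed convex polyhedra. It is *semilinear* if it is a Boolean combination of finitely many closed half-spaces. Thus polyhedral means closed and semilinear.

**Example 1** Consider the program

$$\text{minimize } -x_2\quad\text{subject to } x_1=[0,1],\quad [0,1]x_2-x_1=0,\quad x_2+x_3=1,\quad x\ge0.$$

A scenario with $x_1>0$ has at most one feasible point, and these points cover the region $0<x_1\le x_2\le1$. For $x_1=0$, the optimum is $x_2=0$ if the coefficient of $x_2$ is positive, and $x_2=1$ if it is zero. Hence $\mathcal S$ is a triangle with one open edge removed. It is connected, but it is not closed, convex or polyhedral.

*Problem formulation:* Given an ILP with rational data, decide whether $\mathcal S$ is connected, closed, convex or polyhedral. The empty set has all four properties.

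In what follows, a *quantifier-free formula* is a Boolean combination of polynomial inequalities with integer coefficients. Polynomials are written as sums of monomials with exponents in unary. A formula $\exists\eta\,\Phi(\xi,\eta)$ is *linear-existential* if $\Phi$ is quantifier-free and each of its polynomials has degree at most one in $\eta$. We denote by $\forall\exists_{\rm lin}\mathbb R$ the class of problems that reduce in polynomial time to deciding sentences

$$\forall\xi\in\mathbb R^k\ \exists\eta\in\mathbb R^l\ \ \Phi(\xi,\eta) \tag{5}$$

with a linear-existential inner part. Taking $l=0$ gives the universal theory of the reals, $\forall\mathbb R$. Reading the signs of the variables as truth values gives $\Pi_2^p$. So $\forall\exists_{\rm lin}\mathbb R$ contains both classes. The conjunction of two sentences of type (5) is again of this type.

Besides the transfer principle and the curve selection lemma [2], we use three results from real algebraic geometry.

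**Fact A** ([7], see also [5]) Connectedness of a set defined by a quantifier-free formula can be decided in polynomial space.

**Fact B** ([2, Theorem 14.16]) A prenex formula of length $L$ with two free variables and at most two quantifier blocks is equivalent to a quantifier-free formula whose polynomials have degrees and coefficient bit lengths at most $2^{L^{O(1)}}$.

**Fact C** ([9]) Let $X\subseteq\mathbb R^n$ be semialgebraic. Suppose that for every $x\in\mathbb R^n$ there is $\varepsilon>0$ such that $x+u\in X\Leftrightarrow x+\lambda u\in X$ for all $\|u\|<\varepsilon$ and $\lambda\in(0,1)$. Then $X$ is semilinear.

## 3 Connectedness of the optimal solution set

### 3.1 An upper bound

The optimal set is a projection that need not be closed, so Fact A does not apply to it directly. We replace it by a set that has a short description and the same connectivity.

**Lemma 1** *For each of the forms (1), (2a) and (2b), testing connectedness of $\mathcal S$ is in PSPACE.*

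**Proof** We treat form (1); the other forms differ only in the optimality conditions. Write a dual solution as $y=y'/y_0$ with $0<y_0\le1$ and $\|y'\|\le1$. The vector $w=(A,b,c,y',y_0)$ lies in the compact box $B=\mathbf A\times\mathbf b\times\mathbf c\times[-1,1]^m\times[0,1]$. Let $P(x,w)$ state that $y_0>0$ and that (3) holds, with denominators cleared. Define

$$X=\{(x,w,w')\in\mathbb R^n\times B\times B:\ P(x,w)\ \text{or}\ P(x,w')\}.$$

By Fact A, it suffices to show that $X$ is connected if and only if $\mathcal S$ is.

The projection of $X$ onto the $x$-space is $\mathcal S$, which gives one implication. For $x\in\mathcal S$, put $B_x=\{w\in B:P(x,w)\}$. The fibre of $X$ over $x$ is $(B_x\times B)\cup(B\times B_x)$. It is connected, because every set $\{w\}\times B$ meets every set $B\times\{w'\}$.

Suppose that $X$ is partitioned into non-empty relatively closed sets $X_1,X_2$. Each fibre lies in one of them, so their projections $\mathcal S_1,\mathcal S_2$ partition $\mathcal S$. Let $x^i\in\mathcal S_1$ converge to $x\in\mathcal S$. Choose $w^i\in B_{x^i}$ and $w'\in B_x$, and pass to a subsequence with $w^i\to w^*\in B$. The points $(x^i,w^i,w')\in X_1$ converge to $(x,w^*,w')$, which lies in $X$ and hence in $X_1$. Thus $\mathcal S_1$ is closed in $\mathcal S$. The same holds for $\mathcal S_2$, so $\mathcal S$ is disconnected. $\square$

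### 3.2 Pictures in the plane

A *pixel* is a square $[i,i+1]\times[j,j+1]$ with integers $0\le i,j<T$, where $T=2^{K+1}$. A *picture* is a union of pixels, which we call black. A Boolean circuit *describes* the picture if it decides from the binary digits of $i$ and $j$ whether the pixel is black.

**Lemma 2** *Given a closed quantified Boolean formula $\psi$ in prenex form, one can construct in polynomial time a circuit describing a picture that is connected if and only if $\psi$ is true.*

**Proof** For $\psi$ with $k$ quantifiers we define a square pattern $\Pi(\psi)$ of side $2^{k+1}-1$. If $k=0$, it is one pixel, which is black if and only if $\psi$ is true.

Otherwise, let $\chi_0$ and $\chi_1$ arise from $\psi$ by removing the first quantifier and setting its variable to 0 and 1. Write $\neg\chi_0$ in prenex form by dualizing its quantifiers. The middle column of $\Pi(\psi)$ is black, and the rest of the middle row is white. The four remaining squares contain the following patterns.

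| First quantifier | Two left squares | Two right squares |
|---|---|---|
| $\exists$ | $\Pi(\chi_0),\ \Pi(\chi_1)$ | $\Pi(\chi_0),\ \Pi(\neg\chi_0)$ |
| $\forall$ | $\Pi(\chi_0),\ \Pi(\chi_0)$ | $\Pi(\chi_1),\ \Pi(\neg\chi_0)$ |

Let $W(\psi)$ be $\Pi(\psi)$ with a black column added on each side. We claim that every point of $W(\psi)$ is connected to one of the two added columns, and that these columns are connected to each other if and only if $\psi$ is true.

The claim is clear for $k=0$. For $k>0$, each of the four subpatterns lies between two of the three black columns and touches nothing else. By induction, every point is connected to one of the three columns. Moreover, an outer column is connected to the middle one if and only if one of the two formulas on its side is true. Both $\chi_0$ and $\neg\chi_0$ occur, so the middle column is connected to at least one outer column.

The outer columns are connected to each other if and only if each side has a true formula. For $\exists$, this means $\chi_0\vee\chi_1$. For $\forall$, it means $\chi_0\wedge(\chi_1\vee\neg\chi_0)$, that is, $\chi_0\wedge\chi_1$. This proves the claim, so $W(\psi)$ is connected if and only if $\psi$ is true.

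The colour of a pixel is found in polynomial time by following one branch of the recursion. This yields the circuit. $\square$

A *linear circuit* has the gates $u_1$, $u_2$ and $1$. Each further gate is the sum of two earlier gates, the maximum of two earlier gates, or an integer multiple of an earlier gate. The circuit is *monotone* if all these integers are non-negative. Each gate of a monotone circuit is a continuous non-decreasing function of $u=(u_1,u_2)$ and is non-negative for $u\ge0$.

**Lemma 3** *Given a Boolean circuit describing a picture $W$, one can construct in polynomial time a monotone linear circuit with gates $f$ and $g$ such that $g\le f$, the function $g$ is strictly increasing in each variable, and $W=\{u:f(u)=g(u)\}$.*

**Proof** We first build a general linear circuit, in which minima are also available. For a real number $z$, put $z_K=z$, and for $r=K,\dots,1$ put

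$$\beta_r=\min\{1,\max\{0,\,z_r-2^r+1\}\},\qquad z_{r-1}=z_r-2^r\beta_r .$$

Then $z=z_0+\sum_r2^r\beta_r$. Define

$$\rho(z)=\min\Big\{z_0,\ 1-z_0,\ -\sum_r\min\{\beta_r,1-\beta_r\}\Big\}\le0 .$$

If $\rho(z)=0$, then all $\beta_r$ are binary and $z\in[i,i+1]$ for the even integer $i=\sum_r2^r\beta_r$. Conversely, let $z\in[i,i+1]$ for an even $i$ with $0\le i<T$. If the leading digit of $i$ is 1, then $z\ge2^K$ and $\beta_K=1$. Otherwise $z\le2^K-1$ and $\beta_K=0$. By induction, the $\beta_r$ are the digits of $i$ and $\rho(z)=0$.

For each $\pi\in\{0,1\}^2$, apply this construction to $u_1-\pi_1$ and to $u_2-\pi_2$. Feed the resulting digits, with $\pi_1$ and $\pi_2$ as the lowest digits, into the Boolean circuit. Evaluate AND, OR and NOT as $\min$, $\max$ and $z\mapsto1-z$, and let $C_\pi(u)$ be the output. Put

$$F(u)=\max_\pi\ \min\{\rho(u_1-\pi_1),\ \rho(u_2-\pi_2),\ C_\pi(u)-1\}.$$

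Then $F\le0$, and $F(u)=0$ if and only if $u$ lies in a black pixel.

Next we write every gate as a difference of two gates of a monotone circuit. This is immediate for the initial gates, sums and multiples. For maxima we use

$$\max\{g_1-f_1,\ g_2-f_2\}=\max\{g_1+f_2,\ g_2+f_1\}-(f_1+f_2).$$

The number of gates grows by a constant factor, and we obtain $F=g-f$. Adding $u_1+u_2$ to both $f$ and $g$ makes $g$ strictly increasing. $\square$

### 3.3 Three uncertain coefficients

We now turn the two gates into one program. Feasibility of a scenario will bound a parameter $h$ from below by $f$, and boundedness of the scenario will bound it from above by $g$.

**Theorem 1** *For each of the forms (1), (2a) and (2b), testing connectedness of the optimal set is PSPACE-complete. It is PSPACE-hard even if $b$ and $c$ are fixed and the matrix has only three uncertain entries, all in one column.*

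**Proof** Membership is Lemma 1. For hardness, take $W\subseteq[0,T]^2$ from Lemma 2 and the monotone circuit from Lemma 3. The integer $M=f(T,T)$ has polynomially many digits, and $0\le f\le M$ on $[0,T]^2$.

The program has non-negative variables $t$, $s$ and $v_\gamma$ for each gate $\gamma$. We write $v_1,v_2$ for the variables of the gates $u_1,u_2$.

$$\begin{aligned}
\text{minimize }\ & v_g-s\\
\text{subject to }\ & v_1\ge[0,T]\,t,\quad v_2\ge[0,T]\,t,\quad s\le[0,M]\,t,\\
& t\ge1,\quad v_f\le s,\\
& v_\gamma=t &&\text{if }\gamma=1,\\
& v_\gamma=v_{\gamma'}+v_{\gamma''} &&\text{if }\gamma=\gamma'+\gamma'',\\
& v_\gamma=\kappa v_{\gamma'} &&\text{if }\gamma=\kappa\gamma',\\
& v_\gamma\ge v_{\gamma'},\ \ v_\gamma\ge v_{\gamma''} &&\text{if }\gamma=\max\{\gamma',\gamma''\}.
\end{aligned}\tag{6}$$

A scenario is a choice $(u_1,u_2,h)\in[0,T]^2\times[0,M]$ of the three uncertain coefficients of $t$. Consider a feasible point of this scenario and put $u'=(v_1,v_2)/t\ge u$. Induction over the gates gives $v_\gamma\ge t\gamma(u')\ge t\gamma(u)$. Hence $f(u)\le s/t\le h$, and

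$$v_g-s\ \ge\ t\,(g(u')-h)\ \ge\ t\,(g(u)-h).$$

Equality throughout requires $s=th$ and $u'=u$, since $g$ is strictly increasing. Conversely, if $f(u)\le h$, then for every $t\ge1$ the point

$$s=th,\qquad v_\gamma=t\gamma(u) \tag{7}$$

is feasible and has objective value $t(g(u)-h)$.

Therefore the scenario has an optimal solution if and only if $f(u)\le h\le g(u)$. By Lemma 3, this means that $u\in W$ and $h=f(u)$. In that case all the points (7) are optimal, and every optimal solution has $u'=u$ and $s=th$.

It follows that $(v_1,v_2)/t$ is a continuous map of $\mathcal S$ onto $W$. Its fibre over $u$ is the optimal set of the single scenario $(u,f(u))$, so it is convex. The points (7) with $t=1$ and $h=f(u)$ give a continuous right inverse of the map. If $\mathcal S$ is connected, then so is $W$. If $W$ is connected, then so is its image under the right inverse, and every point of $\mathcal S$ is joined to this image by a segment in $\mathcal S$. Thus $\mathcal S$ is connected if and only if $\psi$ is true.

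All equations in (6) have fixed coefficients, so splitting them into inequalities gives form (2b). Listing the sign conditions as constraints then gives form (2a). For form (1), add slack variables. The slacks of the three uncertain rows vanish on every optimal solution, and the other slacks are fixed affine functions of the variables. So $\mathcal S$ changes only by an affine isomorphism. $\square$

The same program extends the hardness of boundedness from [10] to non-negative variables and a constant number of uncertain coefficients.

**Corollary 1** *For each of the three forms, testing boundedness of $\mathcal S$ is co-NP-hard, even with three uncertain coefficients.*

**Proof** Let the black pixels of $W$ encode the satisfying assignments of a Boolean formula. If there are none, then (6) has $\mathcal S=\emptyset$. Otherwise $\mathcal S$ contains a ray (7). $\square$

## 4 Closedness, convexity and polyhedrality

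Throughout this section, programs are in form (1).

### 4.1 A common lower bound

An equation $ap+q=1$ with $p>0$ lets the point $x$ dictate the value of the uncertain coefficient $a$. A dual solution for $x$ must then work with this value. We use the point $x$ to represent the universal variables of (5), and the dual solution to represent the existential ones. The obstacle is that each uncertain coefficient may occur only once. The next lemma removes this obstacle.

**Lemma 4** *Given a sentence $\Psi$ of type (5), one can construct in polynomial time an interval system $\mathbf Hy=h$ and index pairs $(i_j,o_j)$, $j=1,\dots,N$, such that the set*

$$D=\{a\in[-1,1]^N:\ \text{some } H\in\mathbf H \text{ and } y \text{ satisfy } Hy=h \text{ and } y_{o_j}=a_jy_{i_j}\text{ for all } j\}$$

*has the following properties:*

1. *$D$ contains every $a\in[-1,1]^N$ with $a_1\ne a_2$;*
2. *if $\Psi$ is true, then $D=[-1,1]^N$;*
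3. *if $\Psi$ is false, then $D$ misses a point of $(-1,1)^N$.*

**Proof** *Step 1: bounded variables.* Let $d\ge1$ bound the degree of $\Phi$ in $\xi$. Substitute $\xi_i=\alpha_i/\alpha_0$ and $\eta=\eta'/\lambda$, and multiply every polynomial by $\alpha_0^d\lambda$. Call the result $\Phi_1$, and put

$$\Phi_2=(\alpha_0\lambda\le0)\vee\Phi_1 .$$

Each monomial of $\Phi_2$ is a product of variables $\alpha_i$ and exactly one of $\eta'_1,\dots,\eta'_l,\lambda$. If $\Psi$ is true, then for every $\alpha\in[-1,1]^{k+1}$ the formula $\Phi_2$ has a solution $(\eta',\lambda)\in[-1,1]^{l+1}$ with $\lambda>0$. If $\Psi$ is false, there is $\alpha\in(-1,1)^{k+1}$ for which it has no such solution.

*Step 2: one parameter for each multiplication.* A *port* $j$ has a label in $\{0,\dots,k\}$, two new variables $I_j,O_j\in[-1,1]$, and the equation $O_j=a_jI_j$. Ports 1 and 2 have label 0 and belong to no monomial.

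For each occurrence of a monomial $\alpha_{r_1}\cdots\alpha_{r_p}v$ in $\Phi_2$, create $p$ further ports with labels $r_1,\dots,r_p$. Introduce *linking equations*, which set the input $I$ of the first port equal to $v$, and the input of every other port equal to the output $O$ of the preceding one. Replace the monomial by the output of the last port. This gives a formula $\Phi_3$ with linear atoms. Let $\Theta$ be the formula

$$\bigvee_{\substack{j\ne j'\\ \text{equal labels}}}\big(I_j=I_{j'}=1\ \wedge\ O_j>O_{j'}\big)\quad\vee\quad\big(\text{linking equations}\ \wedge\ \lambda>0\ \wedge\ \Phi_3\big).$$

Let $D$ be the set of $a\in[-1,1]^N$ for which $\Theta$ and the port equations have a solution with all variables in $[-1,1]$.

If two ports with equal labels have different parameters, then the first alternative can be satisfied, so $a\in D$. Otherwise there is $\alpha\in[-1,1]^{k+1}$ such that $a_j=\alpha_r$ whenever port $j$ has label $r$. The first alternative is then impossible, and the second one is equivalent to $\lambda>0\wedge\Phi_2$. By Step 1, $D$ has properties 1–3. It remains to rewrite $\Theta$ as an interval system without changing $D$.

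*Step 3: binary variables.* Write $\Theta$ using only conjunctions, disjunctions and atoms $\ell\ge0$ or $\ell>0$. Introduce a variable $\mu\in(0,1]$ and a variable $z\in\{0,1\}$ for each subformula. Let $M_0$ exceed by one the maximum of all $|\ell|$ on the cube. Impose the following constraints:

- $\ell\ge-M_0(1-z)$ for an atom $\ell\ge0$;
- $\ell\ge\mu-M_0(1-z)$ for an atom $\ell>0$;
- the variable of a conjunction is at most the variable of each of its parts;
- the variable of a disjunction is at most the sum of the variables of its parts;
- the variable of $\Theta$ equals 1.

These constraints can be satisfied if and only if $\Theta$ holds. Replace each $z$ by the variable $2z-1$, and collect all variables in a vector $w$. We obtain linear inequalities $\ell_r(w)+\kappa_r\ge0$ with homogeneous $\ell_r$, among which we include the bounds $-e\le w\le e$. The remaining conditions are $w_\mu>0$ and $w_i=\pm1$ for $i$ in an index set $J$.

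*Step 4: intervals.* Let $M_1\ge0$ bound all the functions $\ell_r+\kappa_r$ from above on the cube. Let $\mathbf Hy=h$ be the following system in $y=(\tilde w,\theta)$:

$$\tilde w_\mu=1,\qquad [0,1]\,\theta=1,\qquad \ell_r(\tilde w)+[\kappa_r-M_1,\ \kappa_r]\,\theta=0\ \ \text{for all } r,\qquad [-1,1]\,\tilde w_i-\theta=0\ \ \text{for } i\in J.$$

A solution $w$ of Step 3 gives the solution $\theta=1/w_\mu$, $\tilde w=\theta w$. Conversely, every solution has $\theta\ge1$. The vector $w=\tilde w/\theta$ then satisfies all the inequalities, $w_\mu>0$, and $|w_i|\ge1$ for $i\in J$. With the bounds, this gives $w_i=\pm1$. The port equations are homogeneous, so the scaling preserves them. We let $i_j$ and $o_j$ be the positions of $I_j$ and $O_j$ in $y$. $\square$

**Theorem 2** *Given a sentence $\Psi$ of type (5), one can construct in polynomial time an ILP of form (1), with fixed $b$ and $c$, whose feasible set is a convex polytope $Q$ and which has the following properties. If $\Psi$ is true, then $\mathcal S=Q$. If $\Psi$ is false, then $\mathcal S$ is neither closed nor convex.*

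**Proof** Take the system from Lemma 4. The program has a variable $z_r$ for each equation of $\mathbf Hy=h$, variables $p_j,q_j$ for each port, slack vectors $z',p'$ and a variable $t$. All of them are non-negative.

$$\begin{aligned}
\text{minimize }\ & h^Tz\\
\text{subject to }\ & \mathbf H^Tz-\sum_j\big(p_je_{o_j}+q_je_{i_j}\big)+\mathbf r\,t=0,\\
& [-1,1]\,p_j+q_j=1\qquad (j=1,\dots,N),\\
& z+z'=e,\quad p+p'=e,\quad t=1.
\end{aligned}\tag{8}$$

Here $\mathbf r=[-Re,Re]$. Let $Q$ be the polytope defined by non-negativity, the last line of (8), and $|1-q_j|\le p_j$ for all $j$. Choose $R$ so large that for every point of $Q$ and every $H\in\mathbf H$, some $r\in\mathbf r$ satisfies the first block of equations. Then $Q$ is the feasible set.

Fix a scenario $(H,r,a)$, where $a_j$ is the coefficient of $p_j$ in the second block. Denote the dual variables of the five blocks by $y,\omega,\sigma,\sigma',\tau$. The dual constraints belonging to $z,z',p_j,p',q_j,t$, taken as equations, are

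$$Hy+\sigma=h,\quad \sigma=0,\quad a_j\omega_j+\sigma_j'=y_{o_j},\quad \sigma'=0,\quad \omega_j=y_{i_j},\quad r^Ty+\tau=0 .$$

They are solvable if and only if some $y$ satisfies $Hy=h$ and $y_{o_j}=a_jy_{i_j}$ for all $j$. By (3), this has two consequences.

(i) Let $x\in Q$ satisfy $a_jp_j+q_j=1$ for all $j$, with some $a\in D$. Then $x\in\mathcal S$. Indeed, choose $H$ witnessing $a\in D$, and then choose $r$ making $x$ feasible. The dual equations are solvable, so $x$ is optimal.

(ii) Let $x\in\mathcal S$ have all components positive. Then the vector $a$ with $a_j=(1-q_j)/p_j$ lies in $D$. Indeed, $x$ is feasible only for this $a$, and complementary slackness turns all dual constraints into equations.

If $\Psi$ is true, then $D=[-1,1]^N$, and (i) gives $\mathcal S=Q$.

Suppose that $\Psi$ is false. For $a\in[-1,1]^N$, let $x(a)\in Q$ be the point with $z=z'=e/2$, $p=p'=e/2$, $q=e-a/2$ and $t=1$. The map $a\mapsto x(a)$ is affine, and all components of $x(a)$ are positive. By (i) and (ii), $x(a)\in\mathcal S$ if and only if $a\in D$.

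Take $a^*\in(-1,1)^N\setminus D$. Then $a_1^*=a_2^*$, so $a^*\pm\varepsilon e_1\in D$ for all small $\varepsilon>0$. The point $x(a^*)\notin\mathcal S$ is therefore both a limit of points of $\mathcal S$ and the midpoint of two such points. $\square$

### 4.2 Convexity and closedness

For the upper bounds we need a linear-existential description of $\mathcal S$. It follows from the linearization used by Rada, Hladík and Garajová [18].

**Lemma 5** *There is a function $\nu:\mathbb R^n\to[0,\infty)$ such that $\mathcal S=\{x:\nu(x)=0\}$ and the set $\{x:\nu(x)\ge\delta\}$ is closed for every $\delta>0$. The conditions $x\in\mathcal S$ and $\nu(x)<\delta$, for $\delta>0$, can be written in polynomial time as linear-existential formulas.*

**Proof** For $\sigma\in\{\pm1\}^m$, consider (4) together with the following system in $v=(y,Z,\beta,c)$:

$$\begin{gathered}
\sigma_iy_i\ge0,\qquad |Z_{ij}-(A_c)_{ij}y_i|\le(A_\Delta)_{ij}\sigma_iy_i,\qquad |\beta_i-(b_c)_iy_i|\le(b_\Delta)_i\sigma_iy_i,\\
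Zx=\beta,\qquad c\in\mathbf c,\qquad Z^Te\le c,\qquad x^T(c-Z^Te)=0 .
\end{gathered}$$

A solution of (3) gives a solution of this system with $Z_{ij}=y_iA_{ij}$ and $\beta_i=y_ib_i$. Conversely, take a solution of the system. If $y_i\ne0$, define the $i$th row of $(A,b)$ as the $i$th row of $(Z,\beta)$ divided by $y_i$. If $y_i=0$, the $i$th row of $Z$ vanishes, and by (4) we can choose an admissible row of $(A,b)$ that $x$ satisfies. Then (3) holds.

Write the whole system as $B_\sigma(x)v\le d_\sigma(x)$, with entries affine in $x$. Put

$$\nu(x)=\min\{\delta\ge0:\ B_\sigma(x)v\le d_\sigma(x)+\delta e\ \text{ for some }\sigma,v\}.$$

The minimum is attained, being the least optimal value of finitely many linear programs. So $\nu(x)=0$ if and only if $x\in\mathcal S$. For $\delta>0$, we have $\nu(x)<\delta$ if and only if $B_\sigma(x)v<d_\sigma(x)+\delta e$ for some $\sigma$ and $v$. This is an open condition on $x$.

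Each $\sigma_i$ occurs only in the constraints for row $i$. Hence the choice of $\sigma$ can be written as a conjunction of $m$ two-way disjunctions, and both formulas have polynomial length. $\square$

Call a formula *admissible* if it is an existentially quantified conjunction of quantifier-free conditions and conditions of the types $x\in\mathcal S$, $x\notin\mathcal S$ and $\nu(x)\ge\delta$, where $\delta>0$. An admissible formula has a prenex form with two quantifier blocks: the auxiliary variables of the conditions $x\in\mathcal S$ join the outer block, and those of the other two types form the inner block. By Lemma 5, the negation of an admissible sentence is of type (5).

Non-convexity is expressed by the admissible sentence

$$\exists x,x',x'',\lambda:\quad x\in\mathcal S,\ \ x'\in\mathcal S,\ \ 0\le\lambda\le1,\ \ x''=\lambda x+(1-\lambda)x',\ \ x''\notin\mathcal S. \tag{9}$$

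Closedness involves a limit, which we remove by the following lemma.

**Lemma 6** *Let $E\subseteq(0,\infty)^2$ be defined by an admissible formula in $(\delta,\varepsilon)$. One can construct in polynomial time an admissible sentence that is true if and only if*

$$(\delta,\varepsilon)\in E\ \text{ for all sufficiently small }\delta\text{ and all }\varepsilon\text{ sufficiently small in terms of }\delta. \tag{10}$$

**Proof** By Fact B, $E$ is described by the signs of integer polynomials of degree at most $d$ with coefficients at most $C$ in absolute value. Here $\log d$ and $\log\log C$ are polynomially bounded. Choose $K$ of polynomial size with $2^K>d$ and $2^{2^K}>(d+1)^2C$, and put

$$\Omega=\{(\delta,\varepsilon):\ 0<\delta\le2^{-2^K},\ 0<\varepsilon\le\delta^{2^K}\}.$$

In a non-zero polynomial of the description, take the monomial $\delta^i\varepsilon^j$ with the least $j$ and, subject to this, the least $i$. On $\Omega$, every other monomial is at most $\delta$ times as large. Since $(d+1)^2C\delta<1$, the polynomial has constant sign on $\Omega$.

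Thus $\Omega$ is either contained in $E$ or disjoint from it. So (10) holds if and only if $E$ contains the point $\delta=2^{-2^K}$, $\varepsilon=\delta^{2^K}$. This point is defined by $2K$ successive squarings of $1/2$, which we add to the formula as existentially quantified equations. $\square$

**Lemma 7** *Testing closedness of $\mathcal S$ is in $\forall\exists_{\rm lin}\mathbb R$.*

**Proof** Let $E$ consist of the positive pairs $(\delta,\varepsilon)$ such that

$$\exists x,x':\quad \delta\|x\|\le1,\quad \nu(x)\ge\delta,\quad x'\in\mathcal S,\quad \|x-x'\|\le\varepsilon .$$

If $\mathcal S$ is not closed, take $x\notin\mathcal S$ in its closure. Then $\nu(x)>0$, so (10) holds.

If $\mathcal S$ is closed, then for each $\delta>0$ the set $\{x:\delta\|x\|\le1,\ \nu(x)\ge\delta\}$ is compact and disjoint from $\mathcal S$. Hence $(\delta,\varepsilon)\notin E$ for all small $\varepsilon$, and (10) fails. Now apply Lemma 6 and negate the resulting sentence. $\square$

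### 4.3 Polyhedrality

A polyhedral set may have exponentially many pieces, so we cannot list them. Instead, we certify that a set is curved by exhibiting polynomially many points at widely separated scales.

Put $r=(n+1)^4+1$. A *$\delta$-witness* for $X\subseteq\mathbb R^n$ consists of vectors $x,d_1,\dots,d_n\in\mathbb R^n$, numbers $\lambda_i\in[\frac12,1]$ and numbers $s_{ij}>0$, where $1\le i\le r$ and $0\le j\le n$. We require $s_{i0}=1$ and the following two conditions.

- **(W1)** $s_{i+1,j}/s_{i+1,j-1}\le\delta\, s_{ij}/s_{i,j-1}$ for all $i<r$ and $j\ge1$.
- **(W2)** For each $i$, exactly one of the points $x+u_i$ and $x+\lambda_iu_i$ lies in $X$, where $u_i=\sum_{j\ge1}s_{ij}d_j$.

**Lemma 8** *A semialgebraic set $X$ fails to be semilinear if and only if it has a $\delta$-witness for every $\delta>0$.*

**Proof** Suppose that $X$ is not semilinear. By Fact C, there is a point $x$ with arbitrarily short vectors $u$ and numbers $\lambda\in(0,1)$ such that exactly one of $x+u$ and $x+\lambda u$ lies in $X$. By subdividing the segment between these two points, we may assume $\lambda\ge\frac12$.

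Curve selection gives a semialgebraic curve $(u(\tau),\lambda(\tau))$ of such pairs, with $u(\tau)\to0$ as $\tau\to0^+$. The coordinates of $u(\tau)$ are Puiseux series that tend to zero, and not all of them vanish. Their real span has a basis $s_1,\dots,s_p$, with $p\le n$, whose elements have strictly increasing positive orders and positive leading coefficients. Thus $u(\tau)=\sum_{j\le p}s_j(\tau)d_j$ for some real vectors $d_j$.

Put $s_0=1$, and for $j>p$ put $s_j=\tau s_{j-1}$ and $d_j=0$. All the ratios $s_j(\tau)/s_{j-1}(\tau)$ are positive for small $\tau$ and tend to zero. Evaluating at $\tau_1,\dots,\tau_r$, each sufficiently small relative to the previous one, gives a $\delta$-witness.

Conversely, suppose that $X$ is a Boolean combination of half-spaces $\ell\ge0$ and has a $\delta$-witness for every $\delta>0$. By the transfer principle, there is a witness over the real closed field of Puiseux series in $\tau$, with $\delta=\tau$.

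Fix $i$. By (W2), one of the affine functions $\ell$ is non-negative at one of the two points and negative at the other. So $\ell$ is non-constant on the segment between them and vanishes at $x+\mu u_i$ for some $\mu\in[\frac12,1]$. With $g_{i0}=\ell(x)$ and $g_{ij}=\ell(d_j)-\ell(0)$, this reads

$$g_{i0}+\mu\sum_{j\ge1}s_{ij}g_{ij}=0 .$$

Not all terms vanish, so two non-zero terms have the same order. Since $\mu$ has order zero, there are $j<k$ with

$$\operatorname{ord}(s_{ik}/s_{ij})=\operatorname{ord}g_{ij}-\operatorname{ord}g_{ik}. \tag{11}$$

For fixed $j$, all the $g_{ij}$ lie in one real vector space of dimension at most $n+1$, spanned by 1 and the coordinates of $d_j$ (of $x$ if $j=0$). Series of distinct orders are linearly independent over $\mathbb R$, so the non-zero $g_{ij}$ have at most $n+1$ distinct orders. Hence the tuple $(j,k,\operatorname{ord}g_{ij},\operatorname{ord}g_{ik})$ takes at most $(n+1)^4<r$ values, and two indices $i$ share the same tuple.

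By (W1), however, the left-hand side of (11) is strictly increasing in $i$ for fixed $j<k$. This is a contradiction. $\square$

**Theorem 3** *For interval linear programs of form (1), testing closedness, testing convexity and testing polyhedrality of the optimal set are each $\forall\exists_{\rm lin}\mathbb R$-complete. In particular, they are $\Pi_2^p$-hard and $\forall\mathbb R$-hard. Hardness holds even if $b$ and $c$ are fixed and the feasible set is bounded.*

**Proof** Hardness follows from Theorem 2: a convex polytope has all three properties, and a set that is neither closed nor convex has none. Membership follows from (9) for convexity and from Lemma 7 for closedness.

The existence of a $\delta$-witness for $\mathcal S$ is an admissible formula. To express (W2), introduce points $z_i\in\mathcal S$ and $z_i'\notin\mathcal S$ together with the quantifier-free condition $\{z_i,z_i'\}=\{x+u_i,\ x+\lambda_iu_i\}$. A $\delta$-witness is also a witness for every larger $\delta$. So Lemmas 6 and 8, with $\varepsilon$ unused, express semilinearity of $\mathcal S$ by a sentence of type (5). Its conjunction with the sentence for closedness expresses polyhedrality. $\square$

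For comparison, apply Lemma 6 to the formula $\exists x\in\mathcal S:\ \delta\|x\|\ge1$. No inner quantifier block arises, so testing boundedness is in $\forall\mathbb R$. Boundedness is therefore strictly easier than the three properties in Theorem 3, unless $\Pi_2^p\subseteq\forall\mathbb R$.

## 5 Conclusion

We have shown that testing connectedness of the optimal solution set is PSPACE-complete for all three forms of interval linear programs, already with three uncertain coefficients. For programs with equations and non-negative variables, we have shown that closedness, convexity and polyhedrality are $\forall\exists_{\rm lin}\mathbb R$-complete.

These results limit how far the sufficient conditions of [10] can be improved. No characterization of connectedness can be tested within the polynomial hierarchy unless that hierarchy equals PSPACE. In form (1), no characterization of the other three properties can be tested in $\forall\mathbb R$ unless $\Pi_2^p\subseteq\forall\mathbb R$. A recent preprint [17] places real sentences with two quantifier blocks in the counting hierarchy. Granting that result, connectedness is strictly harder than the other three properties unless the counting hierarchy equals PSPACE.

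Several questions remain. We do not know whether the number three in Theorem 1 can be lowered. The proof of Theorem 2 uses interval equations, and we have not classified closedness, convexity and polyhedrality for inequality-constrained programs. Finally, the bounds given here leave the complexity of boundedness in form (1) between co-NP and $\forall\mathbb R$.

## References

1. Allender, E., Barrington, D.A.M., Chakraborty, T., Datta, S., Roy, S.: Planar and grid graph reachability problems. *Theory Comput. Syst.* **45**(4), 675–723 (2009)
2. Basu, S., Pollack, R., Roy, M.-F.: *Algorithms in Real Algebraic Geometry*, 2nd edn. Springer, Berlin (2006)
3. Basu, S., Zell, T.: Polynomial hierarchy, Betti numbers, and a real analogue of Toda's theorem. *Found. Comput. Math.* **10**(4), 429–454 (2010)
4. Boveroux, L., Carvalho, M., Lodi, A., Louveaux, Q.: On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422 (2026)
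5. Bürgisser, P., Cucker, F.: Counting complexity classes for numeric computations II: algebraic and semialgebraic sets. *J. Complex.* **22**(2), 147–191 (2006)
6. Bürgisser, P., Cucker, F.: Exotic quantifiers, complexity classes, and complete problems. *Found. Comput. Math.* **9**(2), 135–170 (2009)
7. Canny, J.: Some algebraic and geometric computations in PSPACE. In: *Proceedings of the 20th ACM Symposium on Theory of Computing*, pp. 460–467 (1988)
8. Chen, X., Deng, X., Teng, S.-H.: Settling the complexity of computing two-player Nash equilibria. *J. ACM* **56**(3), Article 14 (2009)
9. Dumortier, F., Gyssens, M., Vandeurzen, L., Van Gucht, D.: On the decidability of semilinearity for semialgebraic sets and its implications for spatial databases. *J. Comput. Syst. Sci.* **58**(3), 535–571 (1999)
10. Garajová, E., Hladík, M.: On the optimal solution set in interval linear programming. *Comput. Optim. Appl.* **72**(1), 269–292 (2019)
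11. Garajová, E., Hladík, M.: Checking weak optimality and strong boundedness in interval linear programming. *Soft Comput.* **23**(9), 2937–2945 (2019)
12. Goldberg, P.W.: The complexity of the path-following solutions of two-dimensional Sperner/Brouwer functions. arXiv:1506.04882 (2015)
13. Gopalan, P., Kolaitis, P.G., Maneva, E., Papadimitriou, C.H.: The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.* **38**(6), 2330–2355 (2009)
14. Hertrich, C., Loho, G.: Neural networks and (virtual) extended formulations. arXiv:2411.03006 (2024)
15. Hladík, M.: Interval linear programming: a survey. In: Mann, Z.A. (ed.) *Linear Programming: New Frontiers in Theory and Applications*, pp. 85–120. Nova Science Publishers, New York (2012)
16. Oettli, W., Prager, W.: Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.* **6**(1), 405–409 (1964)
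17. OpenAI: Existential–universal real sentences in the counting hierarchy. Preprint, github.com/openai/math (2026)
18. Rada, M., Hladík, M., Garajová, E.: Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomially-solvable cases. *Optim. Lett.* **13**(4), 875–890 (2019)
19. Reif, J.H.: Complexity of the mover's problem and generalizations. In: *Proceedings of the 20th IEEE Symposium on Foundations of Computer Science*, pp. 421–427 (1979)
20. Schaefer, M., Štefankovič, D.: Beyond the existential theory of the reals. *Theory Comput. Syst.* **68**, 195–226 (2024)
21. Sugishita, N., Carvalho, M.: Complexity of bilevel linear programming with a single upper-level variable. Preprint (2025)
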